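\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\dd{\,{\rm d}}
\def\bR{\mathbb{R}}
\def\cL{\mathcal{L}}
\def\cH{\mathcal{H}}
\def\cS{\mathcal{S}}
\DeclareMathOperator{\eff}{eff}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{\bf\large The Choice of Order and Weight in Hankel Transform Tests for the Gamma Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hadjicosta and Richards (2018) tested the fit of a gamma distribution with known shape $\alpha$ and unknown rate by a weighted $L^2$-distance between Hankel transforms, choosing the order $\alpha-1$ and a gamma weight for tractability. We ask which order and which weight maximize the local approximate Bahadur efficiency. At the order $\alpha-1$, we show that every alternative has a unique optimal weight, possibly of infinite mass, and that this weight is obtained from an obstacle problem. The optimal efficiency equals one if and only if the Laguerre coefficients of the score, suitably normalized, form a Stieltjes moment sequence; in all other cases the optimal weight is discrete. We then prove that the order $\alpha-1$ is a sharp threshold. A test of any higher order, and in particular a test based on the distance between Laplace transforms, is dominated against all alternatives at once by a test, or a limit of tests, of order $\alpha-1$. At any lower order, the efficiency against the Weibull-type and shape alternatives is bounded away from one, whatever the weight. As a consequence, the test of Hadjicosta and Richards is admissible among the tests of all orders and all weights.
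\end{abstract}

\tableofcontents

\section{Introduction}

Many goodness-of-fit tests in current use compare an empirical integral transform with its null counterpart in a weighted $L^2$-norm. For the exponential distributions, Henze \cite{Henze93} and Henze and Meintanis \cite{HM02} used the Laplace transform, and Baringhaus and Taherizadeh \cite{BT} used the Hankel transform of order zero. Such tests are consistent, but any test has appreciable local power in only a few directions \cite{Janssen}, and the transform and the weight decide which directions these are.

Hadjicosta and Richards \cite{HR} extended the Hankel test to the gamma distributions with known shape parameter $\alpha$. They defined their statistic for every order $\nu\ge -1/2$, and then took $\nu=\alpha-1$, with the null distribution as the weight. In \cite[Remark 3.1]{HR} they explain these choices by the need for explicit calculations, and they express the belief that the choices are also optimal when theory and practice are considered together.

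In this paper, we turn that remark into an extremal problem. \emph{Among all orders and all weight measures, which are the most efficient against a given alternative, and which can be improved against every alternative simultaneously?} As in \cite{HR}, the criterion is the local approximate Bahadur efficiency. We include the Laplace transform in the comparison as the order $\nu=\infty$.

For transform tests, this efficiency has mostly been studied by computing it numerically along a one-parameter family of weights; see \cite{CMO,EJM,MMO}. The problem of finding the alternatives against which a given test is locally optimal is treated by Nikitin \cite[Chapter 6]{Nikitin}. The idea of choosing a weight so that a quadratic statistic becomes optimal against a given alternative goes back at least to Gregory \cite{Gregory}, and de Wet and Humble \cite{dWH} pursued it for Wasserstein statistics. These are the closest precedents for Theorem \ref{thm:full}(i) below. Consistent tests can also be tailored to chosen alternatives by other means \cite{BRS}. We know of no earlier determination, for a family of transform tests, of the best weight against an arbitrary alternative, nor of a comparison between two transforms that holds for all weights and all alternatives.

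Our starting point is the observation in \cite[Section 3.4]{HR} that the covariance kernel of the Hankel process has an expansion with positive coefficients, even though the rate is estimated. It was used there to show that the eigenvalues are simple. Gkoumas, Papadatos, and Trevezas \cite{GPT} recently used a similar property for the same purpose in normality tests with general weights. We combine this positivity with two classical devices, Schur's test \cite[Section 5]{HS} and the minimum-energy problems of potential theory \cite{Fuglede}.

Section \ref{sec:prelim} collects the facts that we need about Bessel functions and Laguerre polynomials. In Section \ref{sec:eff}, we compute the efficiency for a general order and weight, and we construct weights having a prescribed best direction.

In Section \ref{sec:weight}, we find the optimal weight and characterize the alternatives that can be detected with efficiency one. These include the Weibull, gamma, Makeham, linear failure rate, and exponential mixture alternatives that are customary in comparisons of tests for exponentiality.

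Section \ref{sec:order} concerns the order. There we show that the orders above $\alpha-1$ are uniformly dominated, that the orders below $\alpha-1$ must lose efficiency against standard alternatives, and that the tests of \cite{BT,HR} are admissible.

\section{Hankel Transforms and Laguerre Expansions}
\label{sec:prelim}

\subsection{Notation and classical formulas}

We fix $\alpha\ge 1/2$ and write $(a)_m$ for the rising factorial. The letters $c$ and $C$ denote positive constants whose values may change between occurrences. Let $Gamma(\alpha,\lambda)$ be the gamma distribution with shape $\alpha$ and rate $\lambda$, let $P_0=Gamma(\alpha,1)$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the real space $L^2(P_0)$. The normalized Laguerre polynomials
$$
\cL_m=\big(m!/(\alpha)_m\big)^{1/2}L_m^{(\alpha-1)},\qquad m\ge0,
$$
are an orthonormal basis of this space, and we put $\hat u(m)=\langle u,\cL_m\rangle$. Let $V$ be the closed span of $\{\cL_m:m\ge2\}$, which is the orthogonal complement of the affine functions, and let $\Pi$ be the orthogonal projection onto $V$.

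For $-1/2\le\nu<\infty$, the Hankel kernel of order $\nu$ is
$$
\Phi_\nu(z)=\Gamma(\nu+1)\,z^{-\nu/2}J_\nu(2\sqrt z)=\sum_{j=0}^\infty\frac{(-z)^j}{j!\,(\nu+1)_j}.
$$
We also set $\Phi_\infty(z)=e^{-z}=\lim_{\nu\to\infty}\Phi_\nu(\nu z)$. For finite $\nu$, we have $|\Phi_\nu|\le1$ on $[0,\infty)$ by \cite[(10.14.4)]{NIST}, and $\Phi_\nu'=-\Phi_{\nu+1}/(\nu+1)$. Hence $\Phi_\nu''$ is bounded on $[0,\infty)$ for every order. By \cite[(10.17.3)]{NIST}, for finite $\nu$ there are constants $A_\nu>0$ and $\omega_\nu$ such that, as $z\to\infty$,
\begin{equation}\label{asymp}
\Phi_\nu(z)=A_\nu\, z^{-(2\nu+1)/4}\big[\cos(2\sqrt z-\omega_\nu)+O(z^{-1/2})\big].
\end{equation}

Kernels of different orders are related by a random change of scale. For $\nu<\mu\le\infty$, let $B=B_{\nu,\mu}$ have the beta distribution with parameters $\nu+1$ and $\mu-\nu$ if $\mu<\infty$, and the $Gamma(\nu+1,1)$ distribution if $\mu=\infty$. Termwise integration gives the classical integrals of Sonine and Weber in the form
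\begin{equation}\label{sonine}
\Phi_\mu(z)=E\,\Phi_\nu(zB).
\end{equation}
We shall also use the generating functions \cite[(18.12.13), (18.12.14)]{NIST}: for $t\ge0$,
\begin{equation}\label{genfun}
\Phi_{\alpha-1}(tx)=e^{-t}\sum_{m=0}^\infty\frac{t^m}{(\alpha)_m}L_m^{(\alpha-1)}(x),
\qquad
e^{-tx}=\sum_{m=0}^\infty\frac{t^m}{(1+t)^{\alpha+m}}L_m^{(\alpha-1)}(x).
\end{equation}
Both series converge in $L^2(P_0)$.

\subsection{The transform of a score function}

For $t>0$, define $k_{\nu,t}=t^{-2}\,\Pi\,\Phi_\nu(t\,\cdot)$. By Taylor's formula,
\begin{equation}\label{kdef}
k_{\nu,t}=\Pi\Big[x^2\int_0^1(1-s)\,\Phi_\nu''(stx)\dd s\Big],
\end{equation}
and we use this expression as the definition when $t=0$. For $u\in V$ and $t\ge0$, put
$$
H_\nu u(t)=\langle u,k_{\nu,t}\rangle,\qquad \ell_{\nu,m}=H_\nu\cL_m\quad(m\ge2).
$$
Thus $t^2H_\nu u(t)$ is the Hankel transform of the signed measure $u\dd P_0$, and $H_\nu u=\sum_{m\ge2}\hat u(m)\ell_{\nu,m}$. \emph{Whenever the order is omitted from a symbol, it is $\alpha-1$.} By (\ref{genfun}),
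\begin{equation}\label{ell}
\ell_m(t)=\frac{t^{m-2}e^{-t}}{(m!\,(\alpha)_m)^{1/2}},\qquad
\ell_{\infty,m}(t)=\Big(\frac{(\alpha)_m}{m!}\Big)^{1/2}\frac{t^{m-2}}{(1+t)^{\alpha+m}}.
\end{equation}
Consequently, for $\lambda>0$ and $r=\lambda/(1+\lambda)$,
\begin{equation}\label{Hexp}
H(\Pi e^{-\lambda x})(t)=(1+\lambda)^{-\alpha}\,t^{-2}e^{-t}\,(e^{rt}-1-rt).
\end{equation}

\begin{lemma}\label{lem:basic}
Let $-1/2\le\nu\le\infty$ and $u\in V$.

\noindent{\rm(i)} The map $t\mapsto k_{\nu,t}$ from $[0,\infty)$ to $V$ is bounded, continuous, and nowhere zero. Moreover, $|k_{\nu,t}^{(j)}(x)|\le C(1+x)^{2-j}$ for $j=0,1,2$, uniformly in $t$.

\noindent{\rm(ii)} The function $H_\nu u$ is analytic in a neighborhood of $[0,\infty)$, and it vanishes identically only if $u=0$.

\noindent{\rm(iii)} If $\nu<\mu\le\infty$ and $B=B_{\nu,\mu}$, then $H_\mu u(t)=E[B^2H_\nu u(tB)]$.

\noindent{\rm(iv)} If $\nu\ge\alpha-1$, then $\ell_{\nu,m}(t)>0$ for all $m\ge2$ and $t>0$. Also, $\ell_{\nu,2}(0)>0$ and $\ell_{\nu,m}(0)=0$ for $m\ge3$.
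\end{lemma}

\begin{proof}
(i) The function in brackets in (\ref{kdef}) vanishes at $x=0$ together with its first derivative, and its second derivative is the bounded function $\Phi_\nu''(tx)$. The projection $\Pi$ therefore subtracts from it an affine function whose coefficients are bounded in $t$. This gives the bounds, and continuity follows by dominated convergence. The bracket is never affine, so $k_{\nu,t}\ne0$.

(ii) For finite $\nu$ and complex $z$, we have $|\Phi_\nu(z)|\le\cosh(2|z|^{1/2})$. Hence, for every $\nu\le\infty$, the function $\int\Phi_\nu(tx)u(x)\dd P_0(x)$ is analytic in ${\rm Re}\,t>-1/2$. Its Taylor coefficients at $0$ are nonzero multiples of $\langle u,x^j\rangle$. The first two vanish, and all of them vanish only if $u=0$.

(iii) This follows from (\ref{sonine}) for $t>0$, and by continuity for $t=0$.

(iv) Combine (\ref{ell}) with (iii).
\end{proof}

\section{The Efficiency of a Weighted Test}
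\label{sec:eff}

\subsection{The test statistic and its approximate Bahadur slope}

Let $X_1,\dots,X_n$ be independent, identically distributed, positive random variables. The null hypothesis is that their distribution is $Gamma(\alpha,\lambda)$ for some $\lambda>0$. Put $Y_j=\alpha X_j/\overline X_n$ and
$$
\cH_{n,\nu}(t)=\frac1n\sum_{j=1}^n\Phi_\nu(tY_j),\qquad \cH_{0,\nu}(t)=\int_0^\infty\Phi_\nu(tx)\dd P_0(x).
$$
Given a finite, nonzero, positive measure $w$ on $[0,\infty)$, we reject the null hypothesis for large values of
\begin{equation}\label{stat}
T_n^2(\nu,w)=n\int\Big[\frac{\cH_{n,\nu}(t)-\cH_{0,\nu}(t)}{t^2}\Big]^2\dd w(t)
=\int\Big[\frac1{\sqrt n}\sum_{j=1}^nk_{\nu,t}(Y_j)\Big]^2\dd w(t).
\end{equation}
The two integrands agree because $\sum_j(Y_j-\alpha)=0$. The factor $t^{-2}$ is a normalization which allows $w$ to have an atom at $0$. Such an atom contributes a multiple of the square of the centered Greenwood statistic $n^{-1/2}\sum_j(Y_j^2-\alpha(\alpha+1))$.

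After a change of variable, the statistic of \cite{HR} is a multiple of (\ref{stat}) with $\nu=\alpha-1$ and $\dd w=t^{\alpha+3}e^{-\alpha t}\dd t$. The statistics of \cite{Henze93} and \cite{HM02} have $\alpha=1$ and $\nu=\infty$, with $\dd w=t^4e^{-at}\dd t$ and $\dd w=t^4(1+t)^2e^{-at}\dd t$, respectively.

For a positive Radon measure $w$ on $[0,\infty)$, define
$$
Q_{\nu,w}(u)=\int(H_\nu u)^2\dd w,\qquad \delta_\nu(w)=\sup\{Q_{\nu,w}(u):u\in V,\ \|u\|=1\}.
$$
By Lemma \ref{lem:basic}(i), $\delta_\nu(w)>0$ if $w\ne0$, and
\begin{equation}\label{mass}
\delta_\nu(w)\le C\,w([0,\infty)).
\end{equation}

Consider alternatives $\dd P_\theta=(1+\theta h_\theta)\dd P_0$ such that $\int(1+x^2)|h_\theta-h_0|\dd P_0\to0$ as $\theta\to0$, where $h_0\in L^2(P_0)$. We call the efficient score $h=\Pi h_0$ the \emph{direction} of the alternatives, and we assume that $h\ne0$. Recall from Bahadur \cite{Bahadur} that if $T_n$ has a limiting null distribution function $F$ with $\log(1-F(y))\sim-ay^2/2$ as $y\to\infty$, and if $n^{-1/2}T_n\to b(\theta)$ in $P_\theta$-probability, then its approximate slope is $c^{(a)}(\theta)=a\,b^2(\theta)$. The next result is a routine extension of \cite[Theorem 5.1]{HR}.

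\begin{proposition}\label{prop:slope}
For every order $\nu$ and every finite $w\neq0$, the approximate slope of $T_n(\nu,w)$ satisfies
$$
\lim_{\theta\to0}\frac{c^{(a)}(\theta)}{\theta^2}=\frac{Q_{\nu,w}(h)}{\delta_\nu(w)}.
$$
\end{proposition}

\begin{proof}
Let $\xi(x)$ and $\zeta(x)$ be the elements $t\mapsto k_{\nu,t}(x)$ and $t\mapsto xk_{\nu,t}'(x)$ of $L^2(w)$, and denote the norm of that space by $\|\cdot\|_w$. By Lemma \ref{lem:basic}(i), both elements have norm at most $C(1+x)^2$, and for $\rho>0$,
\begin{equation}\label{taylor}
\|\xi(\rho x)-\xi(x)-(\rho-1)\zeta(x)\|_w\le C(\rho-1)^2x^2.
\end{equation}
Since $k_{\nu,t}\in V$, we have $E_0\xi(X)=0$, and an integration by parts gives $E_0\zeta(X)=E_0[(X-\alpha)\xi(X)]=0$.

Under $P_0$, apply (\ref{taylor}) with $\rho=\alpha/\overline X_n=1+O_p(n^{-1/2})$. By the law of large numbers,
$$
n^{-1/2}\sum_j\xi(Y_j)=n^{-1/2}\sum_j\xi(X_j)+o_p(1).
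$$
By the central limit theorem in $L^2(w)$, $T_n$ converges in distribution to $\|Z\|_w$, where $Z$ is centered Gaussian with covariance operator $H_\nu H_\nu^*$; here $H_\nu$ is regarded as a map from $V$ to $L^2(w)$. The largest eigenvalue of this operator is $\delta_\nu(w)$, so $a=1/\delta_\nu(w)$ by Zolotarev's theorem \cite{Zolotarev}.

For bounded $\rho,\rho'>0$, we have $\|\xi(\rho x)-\xi(\rho'x)\|_w\le C|\rho-\rho'|(1+x)^2$. The law of large numbers therefore gives $b(\theta)=\|E_\theta\xi(\rho_\theta X)\|_w$, where $\rho_\theta=\alpha/E_\theta X=1+O(\theta)$. By (\ref{taylor}),
$$
E_\theta\xi(\rho_\theta X)=E_\theta\xi(X)+(\rho_\theta-1)E_\theta\zeta(X)+O(\theta^2)=\theta H_\nu h+o(\theta),
$$
and the result follows.
\end{proof}

The corresponding limit for the score test is the efficient information $\|h\|^2$. Accordingly, the \emph{efficiency} in the direction $h$ is
\begin{equation}\label{eff}
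\eff_\nu(w,h)=\frac{Q_{\nu,w}(h)}{\delta_\nu(w)\,\|h\|^2}\in[0,1].
\end{equation}

In order that optimal weights exist, we must admit some infinite measures. By a \emph{weight} of order $\nu$ we mean a nonzero positive Radon measure $w$ on $[0,\infty)$ with $\delta_\nu(w)<\infty$, and we define its efficiency by (\ref{eff}). An infinite weight stands for a limit of tests: by monotone convergence, the efficiency of its restriction to $[0,R]$ tends to $\eff_\nu(w,h)$ for every $h$ as $R\to\infty$. The \emph{efficiency envelope} is
$$
\eff_\nu^*(h)=\sup_w\ \eff_\nu(w,h).
$$

\begin{remark}
If a finite weight has support $[0,\infty)$, then the test is consistent against every alternative with finite variance. This follows from the above formula for $b$ and the uniqueness theorem for Hankel or Laplace transforms. By (\ref{mass}), adding a small multiple of $e^{-t}\dd t$ to a weight changes its efficiency by arbitrarily little. The envelope is therefore unchanged if the supremum is restricted to finite weights that give consistent tests.
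\end{remark}

\subsection{Weights with a prescribed principal direction}

For a weight $w$, let $\cS_{\nu,w}$ be the bounded positive operator on $V$ with quadratic form $Q_{\nu,w}$. It has norm $\delta_\nu(w)$, and it is of trace class if $w$ is finite.

Now let $\nu\ge\alpha-1$. A nonzero $g\in V$ is a \emph{principal direction} of $w$ if all $\hat g(m)$ are nonnegative and $\eff_\nu(w,g)=1$. We call $g\in V$ the \emph{potential} of order $\nu$ of a nonzero positive measure $\sigma$ on $[0,\infty)$ if
\begin{equation}\label{potential}
\hat g(m)=\int\ell_{\nu,m}\dd\sigma,\qquad m\ge2.
\end{equation}
In that case, Lemma \ref{lem:basic}(iv) shows that $\sigma$ is a Radon measure and that $H_\nu g\ge\hat g(2)\ell_{\nu,2}>0$ on $[0,\infty)$.

For the order $\alpha-1$, condition (\ref{potential}) is a moment problem. Put
$$
a_m(g)=m!\,\langle g,L_m^{(\alpha-1)}\rangle=(m!\,(\alpha)_m)^{1/2}\,\hat g(m).
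$$
By (\ref{ell}), $g$ is the potential of $\sigma$ if and only if
\begin{equation}\label{moments}
a_m(g)=\int t^{m-2}e^{-t}\dd\sigma(t),\qquad m\ge2.
\end{equation}
Since $|a_m(g)|\le C^mm!$, this moment problem is determinate, so that $g$ determines $\sigma$.

The first part of the following lemma is Schur's test, with its case of equality.

\begin{lemma}\label{lem:schur}
Let $\alpha-1\le\nu\le\infty$.

\noindent{\rm(i)} If $g$ is the potential of order $\nu$ of $\sigma$, then $w=\sigma/H_\nu g$ is a weight with $\delta_\nu(w)=1$. Moreover, $\eff_\nu(w,u)=1$ if and only if $u$ is a multiple of $g$.

\noindent{\rm(ii)} If $\delta_\nu(w)=1$ and $g$ is a principal direction of $w$, then $g$ is the potential of order $\nu$ of $(H_\nu g)\,w$.

\noindent{\rm(iii)} Every finite weight has a principal direction.
\end{lemma}

\begin{proof}
(i) If $\sigma$ is concentrated at $0$, then $g$ is a multiple of $\cL_2$ and $Q_{\nu,w}(u)=\hat u(2)^2$, so the claim holds. Otherwise, $\hat g(m)>0$ for all $m\ge2$, and the Cauchy--Schwarz inequality gives
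$$
\big(H_\nu u(t)\big)^2=\Big(\sum_{m\ge2}\hat u(m)\ell_{\nu,m}(t)\Big)^2\le H_\nu g(t)\sum_{m\ge2}\frac{\hat u(m)^2}{\hat g(m)}\,\ell_{\nu,m}(t).
$$
Integrating with respect to $w$ and using (\ref{potential}), we get $Q_{\nu,w}(u)\le\|u\|^2$, with equality for $u=g$. Conversely, equality forces equality in the display at some $t>0$. All $\ell_{\nu,m}(t)$ are positive there, so $\hat u(m)/\hat g(m)$ is constant.

(ii) The operator $I-\cS_{\nu,w}$ is positive and its quadratic form vanishes at $g$, so $\cS_{\nu,w}g=g$. Taking the inner product with $\cL_m$ gives (\ref{potential}).

(iii) Since $\cS_{\nu,w}$ is compact, $Q_{\nu,w}$ attains its maximum on the unit sphere at some $u$. Replacing each $\hat u(m)$ by $|\hat u(m)|$ preserves the norm and does not decrease $|H_\nu u|$.
\end{proof}

\section{The Optimal Weight}
\label{sec:weight}

\subsection{An obstacle problem}

It is no harder to optimize the average efficiency over several alternatives than over one. Let $h_1,\dots,h_I$ be unit vectors in $V$, let $p_1,\dots,p_I$ be positive numbers with sum $1$, and define the \emph{obstacle}
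$$
\psi(t)=\Big(\sum_{i=1}^Ip_i\,\big(H_\nu h_i(t)\big)^2\Big)^{1/2},\qquad t\ge0.
$$
For a single unit vector $h$, the obstacle is $|H_\nu h|$.

\begin{theorem}\label{thm:obstacle}
Let $\alpha-1\le\nu\le\infty$. Among all $g\in V$ such that $H_\nu g\ge\psi$ on $[0,\infty)$, there is a unique element $g^*$ of least norm, and
\begin{equation}\label{duality}
\sup_w\ \sum_{i=1}^Ip_i\eff_\nu(w,h_i)=\|g^*\|^2.
\end{equation}
If $\nu=\alpha-1$, then $g^*$ is the potential of a measure $\sigma^*$ carried by the contact set $\{t:Hg^*(t)=\psi(t)\}$. In this case the supremum is attained by
$$
w^*=\sigma^*/Hg^*
$$
and its positive multiples, and by no other weight.
\end{theorem}

\begin{proof}
The set $\{g\in V:H_\nu g\ge\psi\}$ is closed and convex. By Minkowski's inequality and Lemma \ref{lem:basic}(iv), it contains the unit vector with coefficients $(\sum_ip_i\hat h_i(m)^2)^{1/2}$. Hence $g^*$ exists and is unique. If $\delta_\nu(w)=1$, then
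\begin{equation}\label{upper}
\sum_ip_i\eff_\nu(w,h_i)=\int\psi^2\dd w\le Q_{\nu,w}(g^*)\le\|g^*\|^2.
\end{equation}

For the opposite inequality, take a dense sequence $t_1,t_2,\dots$ of distinct points in $[0,\infty)$ with $\psi(t_1)>0$. Let $g_N\ne0$ be the element of least norm satisfying the $N$ linear constraints $\langle g,k_{\nu,t_j}\rangle\ge\psi(t_j)$, $j\le N$. By the Kuhn--Tucker conditions, $g_N=\sum_{j\le N}c_jk_{\nu,t_j}$, where $c_j\ge0$, and $c_j=0$ unless the $j$th constraint is an equality. Thus $g_N$ is the potential of the measure $\sigma_N$ with mass $c_j$ at $t_j$, and $H_\nu g_N=\psi$ on the support of $\sigma_N$. By Lemma \ref{lem:schur}(i), the weight $w_N=\sigma_N/H_\nu g_N$ has $\delta_\nu(w_N)=1$. Moreover,
$$
\int\psi^2\dd w_N=Q_{\nu,w_N}(g_N)=\|g_N\|^2.
$$
Now $\|g_N\|\le\|g^*\|$. Any weak cluster point of $(g_N)$ satisfies the constraint at every $t_j$, hence everywhere by continuity, and so it equals $g^*$. It follows that $g_N\to g^*$ weakly and then, because $\|g_N\|\le\|g^*\|$, in norm. This proves (\ref{duality}).

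Let $\nu=\alpha-1$. By (\ref{moments}), the moments of the finite measures $e^{-t}\sigma_N$ converge to the numbers $a_m(g^*)$. A subsequence therefore converges weakly to a measure $e^{-t}\sigma^*$ with these moments, so $g^*$ is the potential of $\sigma^*$. Since $Hg_N\to Hg^*$ uniformly, every continuous $\varphi$ with compact support satisfies
$$
\int\varphi\,(Hg^*-\psi)\dd\sigma^*=\lim\int\varphi\,(Hg_N-\psi)\dd\sigma_N=0.
$$
Thus $\sigma^*$ is carried by the contact set. By Lemma \ref{lem:schur}(i), $\delta(w^*)=1$, and both inequalities in (\ref{upper}) are equalities for $w^*$.

Finally, let $w$ be any optimal weight, normalized so that $\delta(w)=1$. By (\ref{upper}), $g^*$ is a principal direction of $w$. By Lemma \ref{lem:schur}(ii), $g^*$ is the potential of $(Hg^*)w$. As (\ref{moments}) is determinate, $(Hg^*)w=\sigma^*$.
\end{proof}

\subsection{Alternatives that can be detected with efficiency one}

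\begin{theorem}\label{thm:full}
Let the order be $\alpha-1$, and let $h\in V$, $h\ne0$.

\noindent{\rm(i)} Suppose that $h$ or $-h$ is the potential of a measure $\sigma$; equivalently, $a_2(h),a_3(h),\dots$ is, up to a common sign, a Stieltjes moment sequence. Then $\eff^*(h)=1$, and $\eff(w,h)=1$ if and only if $w$ is a multiple of $\sigma/|Hh|$.

\noindent{\rm(ii)} In every other case, $\eff^*(h)<1$, and the support of the optimal weight has only finitely many points in each bounded interval.
\end{theorem}

\begin{proof}
Part (i) follows from (\ref{moments}), Lemma \ref{lem:schur}(i), and the uniqueness in Theorem \ref{thm:obstacle}.

For (ii), let $\|h\|=1$ and apply Theorem \ref{thm:obstacle} with $\psi=|Hh|$. Since $g^*$ is a potential, $h$ is not a multiple of $g^*$. Hence $\eff^*(h)=\eff(w^*,h)<1$ by Lemma \ref{lem:schur}(i). The contact set consists of zeros of the product $H(g^*-h)\cdot H(g^*+h)$. By Lemma \ref{lem:basic}(ii), this product is analytic near $[0,\infty)$ and is not identically zero.
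\end{proof}

\subsection{Examples}

\begin{example}\label{ex:exp}
Let $h=\Pi e^{-\lambda x}$, where $\lambda>0$. Up to a constant factor, this is the direction of a contamination of $P_0$ by $Gamma(\alpha,1+\lambda)$. When $\alpha=1$, it also covers the exponential mixtures with negative weights in \cite{CMO} and, for $\lambda=1$, the Makeham alternatives.

By Lemma \ref{lem:basic}(iii), $h=\lambda^2k_{\infty,\lambda}$ is a potential of every order $\nu\ge\alpha-1$. For $\nu=\alpha-1$, the measure $\sigma$ is a multiple of $t^{\alpha+1}e^{-t/\lambda}\dd t$. By (\ref{Hexp}), the optimal statistic is
$$
n\int_0^\infty\big[\cH_{n,\alpha-1}(t)-e^{-t}\big]^2\,\frac{t^{\alpha-1}e^{(1-1/\lambda)t}}{e^{rt}-1-rt}\dd t,\qquad r=\frac{\lambda}{1+\lambda}.
$$
The corresponding weight $w$ has full support, and it is finite because $1-1/\lambda<r$. This test is therefore consistent and has efficiency one. For instance, in testing exponentiality against the Makeham alternatives, the only fully efficient test of order $0$ is based on
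$$
n\int_0^\infty\Big[\frac1n\sum_{j=1}^nJ_0\big(2\sqrt{tY_j}\big)-e^{-t}\Big]^2\frac{\dd t}{e^{t/2}-1-t/2}.
$$
\end{example}

\begin{example}\label{ex:power}
For $-\alpha/2<\kappa<2$, define $f_\kappa$ by $a_m(f_\kappa)=\Gamma(m-\kappa)$, $m\ge2$. This is an element of $V$, since $\hat f_\kappa(m)^2=O(m^{-1-\alpha-2\kappa})$, and it is the potential of $t^{1-\kappa}\dd t$. For $\nu>\alpha-1$ and $B=B_{\alpha-1,\nu}$, Lemma \ref{lem:basic}(iii) and a change of scale show that $f_\kappa$ is also the potential of order $\nu$ of $t^{1-\kappa}\dd t/E(B^\kappa)$.

Rodrigues' formula gives
\begin{equation}\label{power}
a_m(x^\kappa)=(-\kappa)_m\,\Gamma(\alpha+\kappa)/\Gamma(\alpha),\qquad \kappa>-\alpha/2.
\end{equation}
Differentiating at $\kappa=0$ and at $\kappa=1$, we find that $\Pi\log x=-f_0$ and $\Pi(x\log x)=\alpha f_1$.

The \emph{shape alternatives} $Gamma(\alpha+\theta,1)$ thus have direction $-f_0$. The \emph{Weibull-type alternatives}, under which $X^{1+\theta}$ has distribution $P_0$, have score $1+(\alpha-x)\log x$ and direction $-\alpha(f_0+f_1)$. In both cases the envelope equals one, and the optimal weights are, respectively,
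$$
\frac{t\dd t}{Hf_0(t)}\quad\text{and}\quad\frac{(1+t)\dd t}{Hf_0(t)+Hf_1(t)},\qquad\text{where}\quad
Hf_\kappa(t)=e^{-t}\sum_{m=2}^\infty\frac{\Gamma(m-\kappa)}{m!\,(\alpha)_m}\,t^{m-2}.
$$
These weights are infinite, because $Hf_\kappa$ is bounded. So efficiency one is approached by their truncations, but no finite weight of order $\alpha-1$ attains it.

The linear failure rate alternatives, for $\alpha=1$, have a direction proportional to $\Pi x^2$, which is the potential of a point mass at $0$. Lastly, the contamination by $Gamma(2\alpha,1)$ in \cite[Section 4.2.3]{HR} has a direction proportional to $\Pi x^\alpha$, which is nonzero for $\alpha\ne1$. Its envelope equals one exactly when $\alpha\le2$. Indeed, by (\ref{power}), $\Pi x^\alpha$ is a multiple of $f_\alpha$ if $\alpha<2$, whereas $a_2(x^\alpha)>0>a_3(x^\alpha)$ if $\alpha>2$.
\end{example}

The obstacle problem can also be solved explicitly for the directions used in Neyman's smooth tests. These illustrate the second case of Theorem \ref{thm:full}.

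\begin{proposition}\label{prop:laguerre}
Let $m\ge3$. Put $d_j=1/(j!\,(\alpha)_j)$ if $\nu=\alpha-1$, and $d_j=(\alpha)_j/j!$ if $\nu=\infty$. In both cases a point mass is optimal against $\cL_m$, and
\begin{equation}\label{lagenv}
\eff_\nu^*(\cL_m)=\max_{z}\ \frac{d_mz^m}{\sum_{j\ge2}d_jz^j},
\end{equation}
the maximum being over those $z>0$ for which the series converges. As $m\to\infty$,
$$
\eff_{\alpha-1}^*(\cL_m)\sim\frac1{\sqrt{\pi m}},\qquad
\eff_\infty^*(\cL_m)\sim\frac{\alpha^\alpha e^{-\alpha}}{\Gamma(\alpha)\,m}.
$$
\end{proposition}

\begin{proof}
By (\ref{ell}), $\ell_{\nu,j}(t)=q(t)\,d_j^{1/2}\,y(t)^{j-2}$ with $q>0$, where $y(t)=t$ if $\nu=\alpha-1$ and $y(t)=t/(1+t)$ if $\nu=\infty$. The ratio in (\ref{lagenv}) at $z=y(t)^2$ equals $\ell_{\nu,m}(t)^2/\|k_{\nu,t}\|^2$, which is the efficiency of a point mass at $t$.

Let $N$ be a random variable with $P(N=j)$ proportional to $d_jz^j$, $j\ge2$. As $z$ increases through its range, $EN$ increases continuously from $2$ to $\infty$. Choose $z=y(t_0)^2$ so that $EN=m$, and put $g=\ell_{\nu,m}(t_0)\,k_{\nu,t_0}/\|k_{\nu,t_0}\|^2$. By Jensen's inequality, for $t>0$,
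$$
H_\nu g(t)=\ell_{\nu,m}(t)\,E\big[(y(t)/y(t_0))^{N-m}\big]\ge\ell_{\nu,m}(t).
$$
Theorem \ref{thm:obstacle} now gives $\eff_\nu^*(\cL_m)\le\|g\|^2$, and $\|g\|^2$ is the efficiency of the point mass at $t_0$. This proves (\ref{lagenv}).

As $m\to\infty$, the maximizing $z$ tends to the upper end of its range. For $\nu=\alpha-1$, the denominator in (\ref{lagenv}) at $z=t^2$ is asymptotic to $\Gamma(\alpha)\,t^{1/2-\alpha}e^{2t}/(2\sqrt\pi)$, by \cite[(10.40.1)]{NIST}. For $\nu=\infty$, it is asymptotic to $(1-z)^{-\alpha}$. With these substitutions the maxima occur at $t=m+(2\alpha-1)/4$ and $z=m/(m+\alpha)$, which also tend to the upper ends of the ranges. The substitutions therefore change the maxima by factors tending to one, and Stirling's formula gives the stated equivalents.
\end{proof}

\section{The Optimal Order}
\label{sec:order}

\subsection{Orders greater than \texorpdfstring{$\alpha-1$}{alpha-1}}

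By Proposition \ref{prop:laguerre}, the best Hankel test can be more efficient than the best Laplace test by an arbitrarily large factor. There the weights depend on the alternative. We now show that a single weight of order $\alpha-1$ improves on a given test of higher order in all directions at once. Weights concentrated at $0$ are excluded, since they give the same test at every order.

For a random variable $B$ as in (\ref{sonine}) and a positive measure $\sigma$, define the measure $M_j\sigma$ by
$$
\int f\dd(M_j\sigma)=\int E\big[B^jf(tB)\big]\dd\sigma(t),\qquad f\ge0.
$$

\begin{theorem}\label{thm:higher}
Let $\alpha-1<\nu\le\infty$ and $B=B_{\alpha-1,\nu}$. Let $w$ be a weight of order $\nu$, not concentrated at $0$, that has a principal direction $g$; the last condition holds whenever $w$ is finite. Define
$$
\widetilde w=\frac{M_2\big((H_\nu g)\,w\big)}{Hg}.
$$

\noindent{\rm(i)} The measure $\widetilde w$ is a weight of order $\alpha-1$, $\eff(\widetilde w,g)=\eff_\nu(w,g)=1$, and
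$$
\eff(\widetilde w,h)>\eff_\nu(w,h)
$$
for every $h\in V$ that is not a multiple of $g$.

\noindent{\rm(ii)} If $w$ has compact support, then $\widetilde w$ is finite.

\noindent{\rm(iii)} If $w$ is finite, then there are finite weights $\widetilde w_R$ and numbers $\epsilon_R\to0$, as $R\to\infty$, such that for every direction $h$,
$$
\eff(\widetilde w_R,h)\ge(1-\epsilon_R)\eff_\nu(w,h)\qquad\text{and}\qquad \eff(\widetilde w_R,h)\to\eff(\widetilde w,h).
$$
\end{theorem}

\begin{proof}
Normalize $w$ so that $\delta_\nu(w)=1$, and put $\sigma=(H_\nu g)w$.

(i) By Lemmas \ref{lem:basic}(iii) and \ref{lem:schur}(ii),
$$
\int\ell_m\dd(M_2\sigma)=\int\ell_{\nu,m}\dd\sigma=\hat g(m).
$$
Thus $g$ is the potential of order $\alpha-1$ of $M_2\sigma$. By Lemma \ref{lem:schur}(i), $\delta(\widetilde w)=1$ and $\eff(\widetilde w,g)=1$. For any $h\in V$, Lemma \ref{lem:basic}(iii) and the Cauchy--Schwarz inequality give
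\begin{equation}\label{CS}
\big(H_\nu h(t)\big)^2=\big(E[B^2Hh(tB)]\big)^2\le H_\nu g(t)\ E\Big[B^2\,\frac{(Hh(tB))^2}{Hg(tB)}\Big].
\end{equation}
Integration with respect to $w$ yields $Q_{\nu,w}(h)\le Q_{\widetilde w}(h)<\infty$. If equality holds, then (\ref{CS}) is an equality for some $t>0$. As $B$ has a positive density on $(0,1)$, the ratio $Hh/Hg$ is then constant on $(0,t)$, and $h$ is a multiple of $g$ by Lemma \ref{lem:basic}(ii).

(ii) We prove more generally that $M_2\sigma_0/Hg$ is finite whenever $0\le\sigma_0\le\sigma$ and $\sigma_0$ has compact support. Its total mass is
\begin{equation}\label{totalmass}
\int E\big[B^2/Hg(tB)\big]\dd\sigma_0(t).
\end{equation}
If $\nu<\infty$, then $B\le1$, and (\ref{totalmass}) is finite because $Hg$ is positive and continuous. It is also finite if $\sigma_0$ is concentrated at $0$.

In the remaining case, $\nu=\infty$ and the largest point $t_1$ of the support of $\sigma_0$ is positive. Choose $\lambda\in(0,t_1)$ with $1+\lambda>t_1$. Then $\sigma([\lambda,t_1])>0$, so (\ref{ell}) gives $\hat g(m)\ge c\,\ell_{\infty,m}(\lambda)$ for all $m\ge2$. By (\ref{Hexp}),
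$$
Hg(s)\ge c\,(1+s)^{-2}e^{-s/(1+\lambda)},\qquad s\ge0.
$$
Hence (\ref{totalmass}) is at most $C\,E[B^2(1+t_1B)^2e^{t_1B/(1+\lambda)}]$. This is finite, because $B$ has the $Gamma(\alpha,1)$ distribution and $t_1<1+\lambda$.

(iii) Let
$$
\widetilde w_R=\frac{M_2(\sigma|_{[0,R]})}{Hg}+M_4\big(w|_{(R,\infty)}\big).
$$
The first term is finite by the proof of (ii), and it increases to $\widetilde w$. The second has mass $E(B^4)\,w((R,\infty))$, which tends to $0$. Therefore $Q_{\widetilde w_R}(h)\to Q_{\widetilde w}(h)$ and, by (\ref{mass}), $\delta(\widetilde w_R)\le1+\epsilon_R$ with $\epsilon_R=C\,w((R,\infty))$.

Now use (\ref{CS}) for $t\le R$, and the inequality $(H_\nu h(t))^2\le E[B^4(Hh(tB))^2]$ for $t>R$. Integration gives $Q_{\nu,w}(h)\le Q_{\widetilde w_R}(h)$ for all $h$. In particular $\delta(\widetilde w_R)\ge1$, and both assertions follow.
\end{proof}

It follows that $\eff_\nu^*(h)\le\eff_{\alpha-1}^*(h)$ for all $\nu\ge\alpha-1$ and all $h$. Parts (i) and (iii) apply to the tests of \cite{Henze93,HM02} for every value of their tuning parameter.

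\subsection{Orders smaller than \texorpdfstring{$\alpha-1$}{alpha-1}}

Since (\ref{sonine}) holds for all pairs of orders, one might expect further gains from lowering the order below $\alpha-1$. The next theorem shows that uniform improvement stops at exactly that value.

\begin{theorem}\label{thm:lower}
Let $-1/2\le\nu<\alpha-1$. Let $g$ be the potential of order $\alpha-1$ of a measure $\sigma$ with unbounded support, and suppose that
\begin{equation}\label{growth}
\int(1+t)^{-2-\epsilon}\dd\sigma(t)<\infty\qquad\text{for every }\epsilon>0.
\end{equation}
Then $\eff_\nu^*(g)<1$.
\end{theorem}

\begin{remark}
Lemma \ref{lem:schur} is not available at these orders, so we outline the argument first. If the envelope were equal to one, then a sequence of nearly optimal weights would have a limit $w$ satisfying the eigenvalue equation for $g$ in a weak form. We solve that equation and find that $(H_\nu g)w$ is a positive measure of full support. This forces $H_\nu g\ge0$, which turns out to be impossible for $\nu<\alpha-1$. Both the passage to the limit and the solution of the equation rest on the following bound.
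\end{remark}

\begin{lemma}\label{lem:growth}
Let $-1/2\le\nu<\alpha-1$. There is a constant $C$ such that every weight with $\delta_\nu(w)=1$ satisfies $w([0,T])\le C(1+T)^{\nu+5}$ for all $T\ge0$.
\end{lemma}

\begin{proof}
Let $\phi_t=t^2k_{\nu,t}=\Pi\,\Phi_\nu(t\,\cdot)$. By (\ref{asymp}) and the Riemann--Lebesgue lemma, as $t\to\infty$ the functions $t^{(2\nu+1)/4}\Phi_\nu(t\,\cdot)$ tend weakly to $0$ in $L^2([1,2],P_0)$, while their norms tend to a positive limit. Their distances from the two-dimensional space of affine functions have the same positive limit. Hence $\|\phi_t\|\ge c\,t^{-(2\nu+1)/4}$ for large $t$. Also, by (\ref{asymp}) for the order $\nu+1$,
$$
\|\partial_t\phi_t\|\le C\|x\,\Phi_{\nu+1}(tx)\|\le C\,t^{-(2\nu+3)/4}\,\|x^{(1-2\nu)/4}\|,
$$
and the last norm is finite because $\nu<\alpha+1/2$.

Consequently, there is $\eta>0$ such that $\|\phi_t-\phi_s\|\le\|\phi_s\|/2$ whenever $s$ is large and $s\le t\le s+\eta\sqrt s$. For these $t$, the unit vector $u=\phi_s/\|\phi_s\|$ satisfies $H_\nu u(t)\ge\|\phi_s\|/(2t^2)$. Since $Q_{\nu,w}(u)\le1$, we obtain
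$$
w\big([s,s+\eta\sqrt s\,]\big)\le Cs^{\nu+9/2}.
$$
For large $T$, the interval $[T,2T]$ is covered by $O(\sqrt T)$ such intervals, so its mass is at most $CT^{\nu+5}$.

For any fixed $s\ge0$, the inequality $Q_{\nu,w}(k_{\nu,s})\le\|k_{\nu,s}\|^2$ and Lemma \ref{lem:basic}(i) bound the mass of a neighborhood of $s$, uniformly in $w$. By compactness, the mass of each bounded interval is bounded uniformly in $w$. Summation over dyadic intervals finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\beta=\nu+1$, so that $1/2\le\beta<\alpha$. Let $B=B_{\nu,\alpha-1}$ and $\sigma'=M_2\sigma$. Denote by $U$ the set of $u\in V$ for which $H_\nu u(t)$ decays exponentially as $t\to\infty$.

\smallskip
\emph{Step 1: The measure $\sigma'$.} Since $B$ has a positive density on $(0,1)$ and $\sigma$ has unbounded support, the support of $\sigma'$ is $[0,\infty)$. We have $E[B^2;B\le y]\le C\min(1,y)^{\nu+3}$. As $\nu+3>2$, condition (\ref{growth}) gives
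\begin{equation}\label{sigmagrowth}
T^{-\nu-3}\,\sigma'([0,T])\le C\int\max(t,T)^{-\nu-3}\dd\sigma(t)\to0,\qquad T\to\infty.
\end{equation}
The vectors $\int_{[0,R]}k_t\dd\sigma(t)$ converge to $g$ in $V$ as $R\to\infty$, because their coefficients are nonnegative and increase to those of $g$. Hence, by Lemma \ref{lem:basic}(iii), (\ref{sigmagrowth}), and dominated convergence,
\begin{equation}\label{rep1}
\langle g,u\rangle=\lim_{R\to\infty}\int_{[0,R]}E[B^2H_\nu u(tB)]\dd\sigma(t)=\int H_\nu u\dd\sigma',\qquad u\in U.
\end{equation}

\emph{Step 2: A limiting weight.} Suppose that $\eff_\nu^*(g)=1$. Take weights $w_j$ with $\delta_\nu(w_j)=1$ and $Q_{\nu,w_j}(g)\to\|g\|^2$. Since $0\le I-\cS_{\nu,w_j}\le I$,
$$
\|g-\cS_{\nu,w_j}g\|^2\le\|g\|^2-Q_{\nu,w_j}(g)\to0.
$$
By Lemma \ref{lem:growth}, we may assume that $w_j$ converges vaguely to a Radon measure $w$. Then $w([0,T])=O(T^{\nu+5})$ and $\int(H_\nu g)^2\dd w\le\|g\|^2$. The function $H_\nu g$ is bounded, and the $w_j$ satisfy a common polynomial growth bound. Therefore
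\begin{equation}\label{rep2}
\langle g,u\rangle=\lim_j\int H_\nu u\;H_\nu g\dd w_j=\int H_\nu u\;H_\nu g\dd w,\qquad u\in U.
\end{equation}

Put $\tau=(H_\nu g)w-\sigma'$. By (\ref{rep1}) and (\ref{rep2}), $\int H_\nu u\dd\tau=0$ for all $u\in U$. The Cauchy--Schwarz inequality gives $\int_{[0,T]}|H_\nu g|\dd w=O(T^{(\nu+5)/2})$, and $(\nu+5)/2<\nu+3$. Together with (\ref{sigmagrowth}), this shows that
\begin{equation}\label{taugrowth}
|\tau|([0,T])=o(T^{\nu+3}).
\end{equation}

\emph{Step 3: The measure $\tau$ is zero.} Let $\gamma_s(x)=s^{-\beta}x^{\beta-1}e^{-x/s}/\Gamma(\beta)$. By (\ref{sonine}) with $\mu=\infty$,
\begin{equation}\label{weber}
\int_0^\infty\Phi_\nu(tx)\,\gamma_s(x)\dd x=e^{-st},\qquad s>0.
\end{equation}
Fix an integer $J\ge\alpha/2$, let $p_0$ be the density of $P_0$, and define
$$
D=\prod_{j=0}^{J-1}(s\partial_s+\beta+j),\qquad u_s=\frac{D\big(s^2\partial_s^2\gamma_s\big)}{p_0},\qquad 0<s<2.
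$$
The expansion of $\gamma_s(x)$ in powers of $x$ consists of multiples of $x^{\beta+j-1}s^{-\beta-j}$, $j\ge0$. The operator $s^2\partial_s^2$ multiplies each term by a constant, and $D$ annihilates the terms with $j<J$. Thus $u_s(x)$ is $x^{\beta+J-\alpha}e^{x-x/s}$ times a polynomial in $x$. It lies in $L^2(P_0)$, because $2(\beta+J)>\alpha$ and $s<2$.

The integrals $\int\gamma_s\dd x=1$ and $\int x\gamma_s\dd x=\beta s$ are annihilated by $\partial_s^2$, so $u_s\in V$. By (\ref{weber}), $H_\nu u_s(t)=D(s^2e^{-st})$, and hence $u_s\in U$.

It follows that the Laplace transform $\Lambda(s)=\int e^{-st}\dd\tau(t)$ satisfies the Euler equation $D(s^2\Lambda)=0$ on $(0,2)$. So $\Lambda$ is a linear combination of the powers $s^{-\beta-2-j}$, $0\le j<J$. By the uniqueness theorem for Laplace transforms, $\dd\tau=t^{\nu+2}q(t)\dd t$ for a polynomial $q$. Now (\ref{taugrowth}) forces $q=0$.

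\smallskip
\emph{Step 4: The contradiction.} We have shown that $(H_\nu g)w=\sigma'$. The open set $\{H_\nu g<0\}$ therefore has $\sigma'$-measure zero, and it is empty because $\sigma'$ has full support. Thus $H_\nu g\ge0$.

Apply (\ref{weber}) with the roles of $t$ and $x$ interchanged. By Fubini's theorem and (\ref{potential}),
$$
\int_0^\infty t^{\nu+2}H_\nu g(t)\,e^{-t/\lambda}\dd t=\Gamma(\beta)\,\lambda^\beta\,\langle g,e^{-\lambda x}\rangle=\Gamma(\beta)\,\lambda^\beta\int H(\Pi e^{-\lambda x})\dd\sigma.
$$
Choose $\epsilon\in(0,\alpha-\beta)$. By (\ref{Hexp}), uniformly in $\lambda\ge1$ and $t\ge0$,
$$
0\le H(\Pi e^{-\lambda x})(t)\le C\lambda^{-\alpha}(1+t)^{-2}e^{-t/(1+\lambda)}\le C\lambda^{\epsilon-\alpha}(1+t)^{-2-\epsilon}.
$$
By (\ref{growth}), the preceding integrals are $O(\lambda^{\beta+\epsilon-\alpha})$, and so they tend to $0$ as $\lambda\to\infty$. Monotone convergence gives $\int_0^\infty t^{\nu+2}H_\nu g(t)\dd t=0$. Hence $H_\nu g\equiv0$, which contradicts Lemma \ref{lem:basic}(ii).
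\end{proof}

\begin{corollary}\label{cor:threshold}
Let $h$ be the direction of the shape alternatives, of the Weibull-type alternatives, or of any of the alternatives in Example \ref{ex:exp}. Then, for $-1/2\le\nu\le\infty$,
$$
\eff_\nu^*(h)=1\quad\text{if and only if}\quad\nu\ge\alpha-1.
$$
\end{corollary}

\begin{proof}
By Examples \ref{ex:exp} and \ref{ex:power}, $h$ or $-h$ is a potential of every order $\nu\ge\alpha-1$, and Lemma \ref{lem:schur}(i) applies. At the order $\alpha-1$, the corresponding measures are multiples of $t\dd t$, $(1+t)\dd t$, and $t^{\alpha+1}e^{-t/\lambda}\dd t$. Each of them satisfies the hypotheses of Theorem \ref{thm:lower}.
\end{proof}

\subsection{Admissibility of the tests of order \texorpdfstring{$\alpha-1$}{alpha-1}}

\begin{theorem}\label{thm:admissible}
Let $w$ be a finite weight with unbounded support. Suppose that a weight $v$ of some order $\nu\in[-1/2,\infty]$ satisfies
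$$
\eff_\nu(v,h)\ge\eff_{\alpha-1}(w,h)\qquad\text{for every direction }h.
$$
Then $\nu=\alpha-1$ and $v$ is a multiple of $w$.
\end{theorem}

\begin{proof}
Normalize $w$ so that $\delta(w)=1$, and let $g$ be a principal direction of $w$ at the order $\alpha-1$. By Lemma \ref{lem:schur}(ii), $g$ is the potential of $(Hg)w$, which is a finite measure with unbounded support. By hypothesis, $\eff_\nu(v,g)=1$. Theorem \ref{thm:lower} therefore excludes $\nu<\alpha-1$. If $\nu=\alpha-1$, then $v$ is a multiple of $w$ by Theorem \ref{thm:full}(i).

Suppose that $\nu>\alpha-1$. Then $g$ is a principal direction of $v$, and $v$ is not concentrated at $0$, because $\hat g(3)>0$. The weight $\widetilde v$ of Theorem \ref{thm:higher} satisfies $\eff(\widetilde v,g)=1$, so it is a multiple of $w$ by Theorem \ref{thm:full}(i). But then Theorem \ref{thm:higher}(i) gives $\eff(w,h)>\eff_\nu(v,h)$ whenever $h$ is not a multiple of $g$, contrary to the hypothesis.
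\end{proof}

\begin{remark}
These results show how far the belief expressed in \cite[Remark 3.1]{HR} is borne out. The order $\alpha-1$ is the smallest at which the alternatives of Corollary \ref{cor:threshold} can be detected without loss, and it dominates every larger order. The gamma weight is admissible, but so is every finite weight with unbounded support, and the choice among them should be made by applying Theorem \ref{thm:obstacle} to the alternatives of interest.

All of our comparisons concern the efficiency (\ref{eff}), and we make no claim about power at a fixed level or sample size. Nor do we claim that the orders below $\alpha-1$ are dominated in every direction; their envelopes remain to be determined.
\end{remark}

\end{document}
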